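# A coupling proof for testing uniformity of monotone distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution over the Boolean cube is *monotone* if raising a coordinate never lowers the probability of a point. Rubinfeld and Servedio showed that $O(\frac{n}{\epsilon^2}\log\frac{n}{\epsilon})$ draws suffice to decide whether such a distribution is uniform or $\epsilon$-far from uniform. Adamaszek, Czumaj and Sohler later removed the logarithm. We give a short proof of the stronger bound that uses only a bit-by-bit coupling and Chebyshev's inequality. The isoperimetric inequality behind the original analysis is not needed, and follows as a by-product. The argument also extends to the real cube $[0,1]^n$.

## 1 Introduction

We revisit the problem of deciding from random draws whether a distribution $p$ over $\{-1,1\}^n$ is uniform or is $\epsilon$-far from uniform in the $L_1$ norm. For arbitrary $p$ this takes $\Omega(2^{n/2})$ draws, even when $\epsilon$ is a constant [7]. The main theorem of Rubinfeld and Servedio [9, Theorem 4] says that if $p$ is promised to be monotone, then an efficient algorithm succeeds with probability $\frac45$ using $O(\frac{n}{\epsilon^2}\log\frac{n}{\epsilon})$ draws. Adamaszek, Czumaj and Sohler [1] improved the bound to $O(n/\epsilon^2)$ and extended it to the real cube.

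Both analyses study the *bias* $\sum_i x_i$ of a draw $x$, and both have two stages. The first stage shows that the expected bias is at least $\epsilon$ when $p$ is $\epsilon$-far from uniform. In [9] this is an isoperimetric inequality, proved by counting canonical paths. The second stage shows that a small sample reveals this shift, although the variance of the bias can be of order $n^2$. (For an example, mix the uniform distribution equally with the point mass at $1^n$.) In [9] this is done with an additional test for outliers, a case analysis, and Chernoff bounds for the conditioned draws. In [1] it is done by repeating the test and invoking Feige's inequality [4] for sums of variables with unbounded variance, which is a substantial theorem in its own right.

**Our results.** We replace both stages by one elementary argument. It shows that $\lceil 80n/\epsilon^2\rceil$ draws suffice, for every $n$ and $\epsilon$, for an algorithm that compares the average bias with a single threshold. This proves the theorem of [9] in the stronger form of [1]. We also recover the isoperimetric inequality of [9] and the real-cube bound of [1]. Chebyshev's inequality is the only result that we quote without proof.

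**Our techniques.** A draw $x$ from a monotone distribution can be generated together with a uniform string $y$ so that $x\ge y$. If the two strings differ at all, then the bias of $x$ exceeds that of $y$ by at least 2. Hence

$$\mathrm{bias}(x)\ \ge\ \mathrm{bias}(y)+2\cdot\mathbf 1[x\ne y].$$

The right side consists of $n$ independent fair signs and one bounded term, so its variance is $O(n)$ whatever $p$ may be. Its mean is at least $\epsilon$, because strings with very different distributions must often differ. The algorithm only needs the bias to be large, so we apply Chebyshev's inequality to the right side and never examine the fluctuations of the left.

The coupling is a standard tool of percolation theory; see for example Liggett, Schonmann and Stacey [6, Section 1]. It is also standard to bound the probability that two ordered states differ by their expected difference in height, as Propp and Wilson [8] do for monotone Markov chains. The choice of the bias as the test statistic comes from [9]. Our contribution is to use the displayed inequality pointwise, so that it controls the sampling error as well as the mean. We are not aware of an earlier analysis of this problem along these lines.

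**Other related results.** Monotone distributions over totally ordered domains were studied by Batu, Kumar and Rubinfeld [2]. For the cube, [9] also proves an $\Omega(n/\log^2 n)$ lower bound for testing uniformity, and exponential lower bounds for other problems; we do not treat these. Chakrabarty et al. [3] study uniformity of monotone distributions with subcube conditioning. Lee, Nadimpalli, Qiao and Rubinfeld [5] recently gave a tester for the larger class of unate distributions, which uses both the expectation bound and the outlier test of [9].

**Outline of paper.** Section 2 fixes notation. Section 3 contains the algorithm and its entire analysis. Section 4 gives the extension to the real cube.

## 2 Preliminaries

Let $\mathcal U$ be the uniform distribution over $\{-1,1\}^n$, and let $\mathrm{bias}(x)=x_1+\dots+x_n$. Under $\mathcal U$ the bias has mean $0$ and variance $n$. Strings are ordered coordinatewise, and a function or distribution $p$ is *monotone* if $p(x)\ge p(y)$ whenever $x\ge y$. Distance is measured by $\|p-q\|_1=\sum_z|p(z)-q(z)|$. The indicator of an event $A$ is written $\mathbf 1[A]$.

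We need two textbook facts.

**Fact 1** *If $x$ and $y$ are jointly distributed with marginals $p$ and $q$, then $\|p-q\|_1\le 2\Pr[x\ne y]$.*

Indeed, $|p(z)-q(z)|\le \mathbf E\,\big|\mathbf 1[x=z]-\mathbf 1[y=z]\big|$ for each $z$, and the right sides sum to $2\Pr[x\neq y]$.

**Fact 2** *[Chebyshev's inequality] If $\overline Z$ is the average of $s$ independent copies of $Z$, then $\Pr[\,|\overline Z-\mathbf E[Z]|\ge\gamma\,]\le \mathrm{Var}[Z]/(s\gamma^2)$ for every $\gamma>0$.*

## 3 A uniformity testing algorithm

This section proves the main theorem:

**Theorem 3** *Let $n\ge1$ and $\epsilon>0$, and let $p$ be an unknown monotone distribution over $\{-1,1\}^n$. Algorithm* `TestBias` *(Figure 1) uses $\lceil 80n/\epsilon^2\rceil$ draws from $p$. With probability at least $\frac45$, it answers (i) "uniform" if $p=\mathcal U$, and (ii) "nonuniform" if $\|p-\mathcal U\|_1\ge\epsilon$.*

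> **Algorithm** `TestBias`
>
> 1. Take $s=\lceil 80n/\epsilon^2\rceil$ independent draws $x^1,\dots,x^s$ from $p$.
> 2. Answer "nonuniform" if $\overline\mu=\frac1s\sum_{j=1}^s\mathrm{bias}(x^j)$ exceeds $\epsilon/2$, and "uniform" otherwise.

Figure 1: The tester. It only has to count the ones in its sample, so it runs in linear time.

The analysis rests on the following lemma.

**Lemma 4** *Let $p$ be a monotone distribution over $\{-1,1\}^n$. A draw $x$ from $p$ can be generated jointly with a real random variable $Z$ so that*

$$Z\le \mathrm{bias}(x)\ \text{ always},\qquad \mathbf E[Z]\ge\|p-\mathcal U\|_1,\qquad \mathrm{Var}[Z]\le 4n.$$

The isoperimetric inequality of [9, Theorem 5] is an immediate consequence, although we will not use it:

**Corollary 5** *If $\delta:\{-1,1\}^n\to\mathbf R$ is monotone and $\sum_x\delta(x)=0$, then $\sum_x\delta(x)\,\mathrm{bias}(x)\ge\sum_x|\delta(x)|$.*

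**Proof:** For small enough $c>0$, the function $p=(1+c\delta)/2^n$ is a monotone distribution. Lemma 4 gives $\mathbf E_p[\mathrm{bias}(x)]\ge\|p-\mathcal U\|_1$, which is the claimed inequality multiplied by $c/2^n$. ■

**Proof of Lemma 4:** Let $u_1,\dots,u_n$ be independent and uniform in $(0,1)$. We build $x,y\in\{-1,1\}^n$ from left to right. Once $x_1,\dots,x_{i-1}$ are chosen, let $\tau_i$ be the conditional probability under $p$ that this prefix is followed by a $1$, and set

$$x_i=1\iff u_i\le\tau_i,\qquad\qquad y_i=1\iff u_i\le\tfrac12 .$$

Only prefixes of positive probability arise, so $\tau_i$ is well defined. By construction $x$ has distribution $p$ and $y$ has distribution $\mathcal U$.

For every prefix $a$ and suffix $b$, monotonicity gives $p(a,1,b)\ge p(a,-1,b)$. Summing over $b$ shows that $\tau_i\ge\frac12$, and hence $x\ge y$. Each coordinate in which the strings differ therefore contributes $2$ to $\mathrm{bias}(x)-\mathrm{bias}(y)$, so

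$$Z:=\mathrm{bias}(y)+2\cdot\mathbf 1[x\ne y]\ \le\ \mathrm{bias}(x).$$

Since $y$ is uniform, $\mathbf E[Z]=2\Pr[x\ne y]$, which is at least $\|p-\mathcal U\|_1$ by Fact 1. Finally, a variable with values in $\{0,2\}$ has variance at most $1$, so $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$ gives

$$\mathrm{Var}[Z]\ \le\ 2\,\mathrm{Var}[\mathrm{bias}(y)]+2\,\mathrm{Var}\big[2\cdot\mathbf 1[x\ne y]\big]\ \le\ 2n+2\ \le\ 4n. \tag{1}$$

■

**Proof of Theorem 3:**

**part (i):** The bias has mean $0$ and variance $n$, so Fact 2 gives $\Pr[\overline\mu>\epsilon/2]\le 4n/(s\epsilon^2)\le\frac1{20}$.

**part (ii):** For the analysis, generate the sample as independent copies $(x^1,Z^1),\dots,(x^s,Z^s)$ of the pair in Lemma 4. Let $\overline Z$ be the average of the $Z^j$. Then $\overline\mu\ge\overline Z$ and $\mathbf E[Z]\ge\epsilon$, so Fact 2 gives

$$\Pr[\overline\mu\le\epsilon/2]\ \le\ \Pr[\overline Z\le\epsilon/2]\ \le\ \frac{4n}{s(\epsilon/2)^2}\ \le\ \frac15 .$$

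■

Monotonicity was used only to obtain $x\ge y$. Theorem 3 therefore holds for every $p$ that admits such a coupling with $\mathcal U$, that is, for every $p$ that stochastically dominates $\mathcal U$.

## 4 The real cube

The proof of the main theorem is complete. In this section we show that the same argument covers the continuous setting of [1]. We use the familiar device of symmetrization, comparing each draw with an independent uniform point.

**Theorem 6** *Let $f$ be an unknown monotone probability density on $[0,1]^n$. Then $\lceil 320n/\epsilon^2\rceil$ draws from $f$ suffice to distinguish the case $f\equiv1$ from the case $\int|f-1|\ge\epsilon$, with probability at least $\frac45$.*

**Proof:** For each draw $v$ from $f$, pick an independent uniform point $w\in[0,1]^n$ and set $x_i=\mathrm{sign}(v_i-w_i)$. Ties have probability zero. Run `TestBias` with parameter $\epsilon/2$ on the resulting strings $x$. If $f\equiv1$, then $x$ is uniform and part (i) above applies.

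Now suppose that $\int|f-1|\ge\epsilon$. Let $B$ be the axis-parallel box with opposite corners $v$ and $w$, described by its $n$ lower and $n$ upper endpoints. For $z\in\{-1,1\}^n$, let $B_z$ be the corner that uses the upper endpoint exactly where $z_i=1$. Thus $v=B_x$ and $w=B_{-x}$.

For each value of $x$, passing from $(v,w)$ to $B$ merely permutes the $2n$ real coordinates, so the pair $(B,x)$ has density $f(B_x)$. Given $B$, the string $x$ therefore has distribution $p_B(z)=f(B_z)/\sum_{z'}f(B_{z'})$, which is monotone. The triangle inequality gives $2\|p_B-\mathcal U\|_1\ge\sum_z|p_B(z)-p_B(-z)|$. Averaging over $B$, whose density is $\sum_{z'}f(B_{z'})$, we obtain

$$
\begin{aligned}
2\,\mathbf E\,\|p_B-\mathcal U\|_1
&\ge\int\sum_z|f(B_z)-f(B_{-z})|\,dB\\
&=\iint|f(v)-f(w)|\,dw\,dv\ \ge\ \int|f(v)-1|\,dv\ \ge\ \epsilon .
\end{aligned}
$$

Conditionally on $B$, apply the construction in the proof of Lemma 4 to $p_B$. This gives $Z\le\mathrm{bias}(x)$ with $\mathbf E[Z]\ge\epsilon/2$. The string $y$ is uniform given $B$, and hence uniform unconditionally, so (1) still holds. Part (ii) above used only these three properties of $Z$, and so it applies with $\epsilon/2$ in place of $\epsilon$. ■
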